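# A universal face lattice for quasipolyhedral functions and sets

Claude

*Autonomous unpublished manuscript*

We prove that, in each dimension $n$, one face lattice is enough for quasipolyhedral approximation. Every finite-valued convex function on $\mathbb R^n$ whose epigraph contains no line can be approximated, within any positive continuous tolerance, by a quasipolyhedral function whose graph is combinatorially the Freudenthal triangulation of $\mathbb R^n$. The same holds for the dual tiling by permutohedra. In that case the approximant has a locally polyhedral representation whose family of active index sets depends neither on the function nor on the tolerance. Each of the two lattices also suffices to approximate, in the Hausdorff distance, every unbounded closed convex subset of $\mathbb R^{n+1}$ without lines.

**Keywords:** Quasipolyhedral functions; Locally polyhedral systems; Face lattice; Freudenthal triangulation; Convex integration.

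**Mathematics Subject Classification 2020:** 52A27; 52A41; 52C22; 90C34.

## 1. Introduction

This paper deals with the approximation of convex functions by quasipolyhedral functions whose facial structure is fixed in advance. We begin with the notions involved.

A convex set is *quasipolyhedral* if its non-empty intersections with polytopes are polytopes, and a convex function $f$ is quasipolyhedral if $\operatorname{epi}f$ is. A *representation* of $f$ is a system

$$\sigma=\{\langle a_t,x\rangle-x_{n+1}\le b_t,\ t\in T\}$$

whose solution set is $\operatorname{epi}f$. Its *active index sets* are

$$T(x):=\{t\in T\mid f(x)=\langle a_t,x\rangle-b_t\},\qquad x\in\operatorname{dom}f .$$

Fajardo, López and Puente [7] showed that a finite-valued convex function is quasipolyhedral exactly when it has a *locally polyhedral* (LOP) representation in the sense of [1]. They also proved that conjugation preserves the class of finite-valued co-finite quasipolyhedral functions. Such a function thus carries an infinite combinatorial object, the face lattice of its epigraph, and one may ask how much this lattice restricts the function.

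Klee [10] proved that quasipolyhedral sets approximate every closed convex set without lines, with a lattice that depends on the set and on the tolerance. When the structure is prescribed, obstructions appear. Choné and Le Meur [3] showed that convex piecewise affine functions on regular planar grids are not dense among convex functions, a fact that motivates the adaptive schemes of [11]. Du, Li and Yu [6] recently proved that, for planar Delaunay triangulations with a uniform angle gap, the combinatorial type decides whether the triangulated domain is the whole plane. Example 7.1 below gives, for each $n\ge2$, a lattice none of whose finite-valued realizations stays at bounded distance from $\|x\|^2$.

We show that the Freudenthal triangulation imposes no restriction on approximation other than the absence of lines. Let $F$ be a finite-valued convex function whose epigraph contains no line, and let $\varepsilon$ be a positive continuous function. Theorem 7.1 provides quasipolyhedral functions $f_1,f_2$ with

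$$F<f_i<F+\varepsilon .$$

The graph of $f_1$ is combinatorially the Freudenthal triangulation. The function $f_2$ has a LOP representation, indexed by $\mathbb Z^n$, whose active index sets are exactly the vertex sets of the Freudenthal simplices. To our knowledge, no lattice with this property was known for any $n\ge2$.

After smoothing $F$ by a theorem of Azagra and Stolyarov [2], we look for coordinates in which the coordinate vectors form an obtuse superbase for the Hessian. For a constant Hessian, the link between this condition and permutohedra is classical [4]. On a compact planar region, isothermal coordinates would provide such a superbase. In higher dimensions they are not available, and for $n\ge4$ even local smooth orthogonal coordinates need not exist (see [5]). We use instead the corrugations of Nash [13] and Gromov [9], along directions suggested by the two-well problem [12].

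A second difficulty, present already for $n=2$, is that $\varepsilon$ may decay arbitrarily fast while the lattice cannot be refined. One fixed grid has to resolve all the corrugations, out to infinity. We achieve this by keeping every loss below a power of a logarithm.

Section 2 contains the notation. Section 3 parametrizes the domain with logarithmic distortion. Section 4 constructs corrugations of growing period, and Section 5 uses them to obtain obtuse coordinates. Section 6 passes to convex interpolation, and Section 7 derives the approximation theorems for functions and sets.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B$ for the open unit ball. Smooth means $C^\infty$. A symmetric matrix $Q$ is identified with the bilinear form $Q(u,v)$. The canonical basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and

$$e_0:=-(e_1+\dots+e_n).$$

A consistent linear system is LOP if, at each solution, the cone of feasible directions is the polar of the cone generated by the gradients of the active constraints.

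We shall use the following result.

**Theorem 2.1** ([2, Theorem 5]) *Let $\Omega\subset\mathbb R^n$ be non-empty, open and convex. Let $F:\Omega\to\mathbb R$ be convex, and not affine on any non-empty intersection of $\Omega$ with a line. For every continuous $\varepsilon:\Omega\to(0,\infty)$ there is a real-analytic $g$ on $\Omega$, with positive definite Hessian, such that $F<g<F+\varepsilon$.*

For $t\in\mathbb Z^n$ and a permutation $\pi$ of $\{0,\dots,n\}$, the points

$$t,\quad t+e_{\pi(0)},\quad\dots,\quad t+e_{\pi(0)}+\dots+e_{\pi(n-1)}$$

span an $n$-simplex. These simplices form the *Freudenthal triangulation* of $\mathbb R^n$ [8]. We denote by $\mathcal K$ the family of vertex sets of its non-empty faces.

Each simplex lies in a unit cube, and there are finitely many up to translation. Crossing a facet interchanges two cyclically consecutive steps $e_i,e_j$, where $i\ne j$ belong to $\{0,\dots,n\}$. Hence, for some $t$, the common facet of two adjacent simplices contains $t$ and $t+e_i+e_j$, and the vertices opposite to it are $t+e_i$ and $t+e_j$.

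**Definition 2.1** A quasipolyhedral set in $\mathbb R^{n+1}$ is *of type $\mathcal K$* if its non-empty proper faces, ordered by inclusion, form a poset isomorphic to $\mathcal K$. It is *of type $\mathcal K^*$* if this poset is anti-isomorphic to $\mathcal K$.

The members of $\mathcal K$ containing a given vertex correspond to the ordered partitions of $\{0,\dots,n\}$. Thus every facet of a set of type $\mathcal K^*$ has the face lattice of the $n$-dimensional permutohedron.

Our estimates use the weights

$$r(z):=(1+\|z\|^2)^{1/2},\qquad \kappa(z):=2+\log r(z),\qquad z\in\mathbb R^n .$$

Since $\kappa\ge2$, every constant is bounded by a power of $\kappa$. On the other hand,

$$\sup_{\mathbb R^n}\kappa^N/r<\infty\quad\text{for every }N. \tag{1}$$

**Definition 2.2** A smooth scalar, vector or matrix function $u$ on $\mathbb R^n$ is *tame* if, for each multi-index $\alpha$, there is $N$ such that

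$$\|\partial^\alpha u\|\le\kappa^Nr^{-|\alpha|}.$$

A *tame family* is a smooth function $u(z,\nu,s)$ on $\mathbb R^n\times\mathbb R\times[-1,1]$, of period $1$ in $\nu$, such that each $\partial_\nu^k\partial_s^lu$ satisfies bounds of this form, uniformly in $(\nu,s)$. A *tame metric of grade $p$* is a tame field of symmetric matrices with $\kappa^{-p}I\le Q\le\kappa^pI$.

The functions $\kappa$ and $z/r$ are tame, and so is $r\,\partial_iu$ whenever $u$ is. By the chain rule, $H\circ u$ is tame if $u$ is tame and every derivative of $H$ (including $H$ itself), evaluated at $u$, is bounded by a power of $\kappa$. This covers sums, products, real powers of a function $u\ge\kappa^{-N}$, and matrix inverses bounded by a power of $\kappa$. The same rules apply to families.

**Definition 2.3** A diffeomorphism $\psi$ of $\mathbb R^n$ is *admissible* if $D\psi$ and $(D\psi)^{-1}$ are tame and $(r\circ\psi)/r$ lies between two positive constants.

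Again by the chain rule, $u\circ\psi$ is tame when $u$ is tame and $\psi$ is admissible. So admissible maps are closed under composition, and the pull-back

$$\psi^*Q:=D\psi^{\top}(Q\circ\psi)D\psi$$

of a tame metric is a tame metric.

Suppose that $\psi$ is smooth, $D\psi$ is tame with a tame inverse, and

$$\|\psi(z)-z\|\le r(z)/2. \tag{2}$$

Then $r/2\le r\circ\psi\le3r/2$. Thus $\psi$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism, and it is admissible. Moreover,

$$\kappa^{1/2}\le\kappa\circ\psi\le\kappa^2. \tag{3}$$

## 3. Tame parametrization of an open convex set

Arbitrary data become tame if the domain is exhausted slowly enough.

**Proposition 3.1** *Let $\Omega\subset\mathbb R^n$ be non-empty, open and convex, let $g:\Omega\to\mathbb R$ be smooth with positive definite Hessian, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. There is a diffeomorphism $\Phi:\mathbb R^n\to\Omega$ such that*

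$$rD\Phi,\quad (rD\Phi)^{-1},\quad D^2g\circ\Phi,\quad (D^2g)^{-1}\circ\Phi,\quad D^3g\circ\Phi$$

*are tame, and $1/(\varepsilon\circ\Phi)$ is bounded by a power of $\kappa$.*

*Proof.* Take any diffeomorphism $\Theta:\mathbb R^n\to\Omega$. Let $H_1,H_2,\dots$ list the function $1/(\varepsilon\circ\Theta)$ and the norms of all partial derivatives, of order zero or more, of

$$D\Theta,\quad(D\Theta)^{-1},\quad D^2g\circ\Theta,\quad(D^2g)^{-1}\circ\Theta,\quad D^3g\circ\Theta .$$

Choose numbers $k_1\ge2$ and $k_{j+1}\ge k_j+1$ such that

$$k_j\ge\max\{H_i(y)\mid i\le j,\ \|y\|\le j+2\}.$$

Let $\beta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\lambda(k):=2-\frac1k+\sum_{j\ge1}\beta(k-k_j),\qquad R(z):=\lambda(\kappa(z))\frac z{r(z)} .$$

For $k\ge2$ we have $1\le\lambda(k)\le2k$ and $\lambda'(k)\ge k^{-2}$, and each derivative of $\lambda$ of positive order is bounded. Hence $R$ and $rDR$ are tame.

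The matrix $rDR$ is symmetric. Its tangential and radial eigenvalues are

$$\lambda(\kappa)\qquad\text{and}\qquad\frac{\lambda(\kappa)+\lambda'(\kappa)\|z\|^2}{1+\|z\|^2},$$

and both are at least $\kappa^{-2}$. So $(rDR)^{-1}$ is tame. As $\lambda(k)\to\infty$, the map $R$ is a diffeomorphism of $\mathbb R^n$.

If $k_j\le\kappa(z)\le k_{j+1}$, then $\|R(z)\|\le j+2$, and so $H_i(R(z))\le\kappa(z)$ for $i\le j$. Each $H_i\circ R$ is therefore bounded by $\kappa$ outside a compact set, and by a power of $\kappa$ everywhere. The composition rule shows that $\Phi:=\Theta\circ R$ has the required properties. ■

## 4. Corrugations of variable period

Fix a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\nu-j)=1$. Consider the wave

$$w(\nu,\tau):=\sum_{j\in\mathbb Z}\chi(\nu-j)\cos(2^{-j}\tau).$$

When $|\nu-j|<1$, it has period $2^{j+2}\pi$ in $\tau$. For a function $u$ of $s\in[-1,1]$, let $M_\nu[u]$ be the mean of $u(w(\nu,\cdot))$ over a period. Since $w(\nu+1,2\tau)=w(\nu,\tau)$, we have $M_{\nu+1}=M_\nu$. It follows that $M_\nu$ takes tame families to tame families.

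For fixed $\nu$, a rescaling of $\tau$ turns $w$ into $\theta\cos2\tau+(1-\theta)\cos\tau$, with $\theta\in[0,1]$. Consequently,

$$M_\nu[s]=0,\qquad M_\nu[s^2]\ge1/4. \tag{4}$$

With $c$ denoting absolute constants, we also have

$$M_\nu\left[\frac{\eta}{(\eta^2+(s-s_0)^2)^{1/2}}\right]\le c\,\eta^{1/8},\qquad \eta>0,\ s_0\in\mathbb R. \tag{5}$$

Indeed, $w-s_0$ is a polynomial of degree at most two in $\cos\tau$, and one of its non-constant coefficients is at least $2/3$. The part of $[-1,1]$ where this polynomial has modulus at most $\zeta$ consists of at most two intervals, of length at most $c\zeta^{1/2}$. Since $\arccos$ is $\frac12$-Hölder, $|w-s_0|\le\zeta$ holds on a fraction at most $c\zeta^{1/4}$ of the period. Splitting the mean at $\zeta=\eta^{1/2}$ gives (5) for $\eta\le1$. For $\eta>1$ it is trivial.

In the next lemma it matters that $p'$ does not depend on the derivatives of $y$.

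**Lemma 4.1** *For every $p>0$ there is $p'$ with the following property. Let $y=(y_1,y_2):\mathbb R^n\to\mathbb R^2$ be tame, with $\|y\|\le\kappa^p$ and $y_2\ge\kappa^{-p}$.*

*(i) There is a tame family $Y=(Y_1,Y_2)$ with $\|Y\|\ge2$ and*

$$M_\nu[Y]=y,\qquad\|Y\|\le\kappa^{p'},\qquad Y_2\ge\kappa^{-p'}. \tag{6}$$

*(ii) If $\|y\|\le1/2$, there is a tame family $Y$ with $\|Y\|=1$ satisfying (6).*

*Proof.* (i) Put $\rho:=\kappa^q$ and $\omega:=(1+\rho^2s^2)^{-1/2}$, and define

$$Y:=\left(y_1+\rho s,\ \frac{y_2\,\omega}{M_\nu[\omega]}\right).$$

As $(2\rho)^{-1}\le\omega\le1$, this is a tame family, and (6) holds with $p'$ depending only on $p$ and $q$. If $|Y_1|<2$, then $\rho|s|\le\kappa^p+2$, so $\omega\ge(\kappa^p+3)^{-1}$. Applying (5) with $\eta=1/\rho$, we get

$$Y_2\ge\frac{\kappa^{q/8-p}}{c(\kappa^p+3)} .$$

This is at least $2$ when $q$ is large enough in terms of $p$.

(ii) Consider the convex function

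$$E_\nu(\xi):=M_\nu\big[\|\xi+(s,0)\|\big],\qquad\xi\in\mathbb R^2 .$$

It is differentiable everywhere, because the level sets of $w(\nu,\cdot)$ are null sets. By (4), $\|\xi\|\le E_\nu(\xi)\le\|\xi\|+1$. Hence $E_\nu(\xi)-\langle y,\xi\rangle$ attains its minimum, and each minimizer satisfies $\|\xi\|\le2$ and

$$y=M_\nu\left[\frac{\xi+(s,0)}{\|\xi+(s,0)\|}\right]. \tag{7}$$

The second component of (7) shows that $\xi_2>0$, and then (5) gives $\xi_2\ge(y_2/c)^8$. For a unit vector $v$, (4) yields

$$D^2E_\nu(\xi)(v,v)=M_\nu\left[\frac{\det(v,\xi+(s,0))^2}{\|\xi+(s,0)\|^3}\right]\ge\frac{\det(v,\xi)^2+v_2^2/4}{27}\ge\frac{\xi_2^2}{c}.$$

The last step uses $\xi_2\le|\det(v,\xi)|+4|v_2|$.

The minimizer $\xi(y,\nu)$ is therefore unique and, by the implicit function theorem, smooth. Every derivative of $E$ in $(\xi,\nu)$ is bounded there by a constant times a negative power of $\xi_2$. Repeated differentiation of (7) then bounds every derivative of $\xi(y,\nu)$ by a constant times a negative power of $y_2$. Thus $\xi(y(z),\nu)$ is a tame family, and so is

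$$Y:=\frac{\xi+(s,0)}{\|\xi+(s,0)\|}.$$

Finally, (6) follows from (7) and $Y_2\ge\xi_2/3$. ■

**Lemma 4.2** *Let $Q$ be a tame metric and $\ell\in\mathbb R^n$. Let $\gamma$ be a tame family of vectors with $M_\nu[\gamma]=0$ and $1+\langle\ell,\gamma\rangle\ge\kappa^{-N}$ for some $N$. For every $m>0$ there are an admissible $\psi$ satisfying (2) and a tame matrix field $A$ such that each $A(z)$ is one of the matrices $I+\gamma(z,\nu,s)\ell^\top$, and*

$$\|D\psi-A\|\le\kappa^{-m},\qquad\|\psi^*Q-A^\top QA\|\le\kappa^{-m}. \tag{8}$$

*Proof.* For a large number $k$, take the tame function $\nu(z):=\log_2(r\kappa^{-k})$ and set

$$\tilde\gamma(z,\tau):=\gamma\big(z,\nu(z),w(\nu(z),\tau)\big),\qquad\Gamma(z,\tau):=\int_0^\tau\tilde\gamma(z,\tau')\,d\tau' .$$

Define

$$\psi(z):=z+\Gamma(z,\langle\ell,z\rangle),\qquad A(z):=I+\tilde\gamma(z,\langle\ell,z\rangle)\ell^\top .$$

Then $D\psi=A+D_z\Gamma$, where $D_z$ is taken with $\tau$ fixed.

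Near a given point, choose an integer $j$ with $|\nu(z)-j|<1$. There the functions $\tilde\gamma(z,\cdot)$ have mean zero and the common period $2^{j+2}\pi\le8\pi r\kappa^{-k}$. So $\Gamma$ and its $z$-derivatives are periodic in $\tau$ and vanish at $\tau=0$. It follows that

$$\|\partial_z^\alpha\Gamma\|\le8\pi r\kappa^{-k}\sup_\tau\|\partial_z^\alpha\tilde\gamma\|. \tag{9}$$

We have $\|D\nu\|\le2(1+k)/r$, and $\partial_\nu w$ is bounded. Also, $(1+k)\kappa^{-k/2}$ is bounded independently of $k$. Hence (9) gives

$$r^{-1}\|\psi(z)-z\|+\|D\psi-A\|\le\kappa^{N_1-k/2}, \tag{10}$$

with $N_1$ independent of $k$.

Next, $|\partial_\nu^a\partial_\tau^lw|\le c_{a,l}2^{-l\nu}$. Thus each $\partial_z^\alpha\partial_\tau^l\tilde\gamma$ is bounded by $\kappa^{N_2}r^{-|\alpha|-l}$, where $N_2$ may depend on $\alpha$, $l$ and $k$. Together with (9), this shows that $A$ and $D\psi$ are tame.

Both $A$ and

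$$A^{-1}=I-\frac{\tilde\gamma\ell^\top}{1+\langle\ell,\tilde\gamma\rangle}$$

are bounded by a power of $\kappa$ independent of $k$. For large $k$, (10) therefore implies (2) and the tameness of $(D\psi)^{-1}$, so $\psi$ is admissible. By (10) and the mean value theorem, $\|Q\circ\psi-Q\|\le\kappa^{N_3-k/2}$, with $N_3$ independent of $k$. A sufficiently large $k$ gives (8). ■

## 5. Almost diagonal metrics. Obtuse coordinates

We first carry out a Gram–Schmidt process with $n(n-1)$ corrugations. The grade of the resulting diagonal metric does not depend on the accuracy required.

**Lemma 5.1** *For every tame metric $Q$ there is $p$ such that, for every $m>0$, one can find an admissible $\psi$ and a diagonal tame metric $\widehat Q$ of grade $p$ with*

$$\|\psi^*Q-\widehat Q\|\le\kappa^{-m}.$$

*Proof.* For $1\le i\le j\le n$, say that a metric has property $Z(i,j)$ if its entry $(k,l)$ vanishes whenever $l>j$ and $k<l$, and whenever $l=j$ and $k<i$. Property $Z(1,n)$ is void, $Z(j,j)$ coincides with $Z(1,j-1)$ for $j\ge2$, and $Z(1,1)$ means that the metric is diagonal. We shall pass from $Z(i,j)$ to $Z(i+1,j)$ in two moves.

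*Description of a move.* Let $Q$ be a tame metric of grade $p_0$ with property $Z(i,j)$, where $i<j$. Put $U:=\operatorname{span}\{e_1,\dots,e_{i-1}\}$, and let $b(z)$ be the vector in $e_i+U$ that is $Q$-orthogonal to $U$. The plane $\Pi:=\operatorname{span}\{b,e_j\}$ is $Q$-orthogonal to $U$. For either choice of signs, set

$$\ell:=\tfrac12(e_i\pm e_j),\qquad u:=b\mp e_j,\qquad v:=b\pm e_j .$$

Then $\langle\ell,u\rangle=0$ and $\langle\ell,v\rangle=1$. Write

$$v=y_1u+y_2u^\perp,\qquad y_2>0,$$

where $u^\perp\in\Pi$ is $Q$-orthogonal to $u$ and has the same $Q$-length.

The $Q$-lengths of $u$ and $v$ are at most $2\kappa^{p_0/2}$. Those of $u$ and $v-y_1u$ are at least $\kappa^{-p_0/2}$, since both vectors have Euclidean norm at least one. Hence

$$\|y\|\le2\kappa^{p_0},\qquad y_2\ge\kappa^{-p_0}/2,$$

and $b$, $y$ and $u^\perp$ are tame. Take a family $Y$ from Lemma 4.1 and put

$$\gamma:=(Y_1-y_1)u+(Y_2-y_2)u^\perp .$$

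We have $M_\nu[\gamma]=0$ and $1+\langle\ell,\gamma\rangle=Y_2/y_2$, so Lemma 4.2 applies. The move replaces $Q$ by the tame metric $Q':=A^\top QA$. By (6), $A$ and $A^{-1}$ are bounded by a power of $\kappa$ that depends only on $p_0$. Hence $Q'$ has a grade depending only on $p_0$, whatever accuracy is used in (8).

The matrix $A$ fixes $e_k$ for $k\ne i,j$. It preserves $\Pi$, and it preserves $\operatorname{span}\{e_1,\dots,e_l\}$ for each $l\ge j$. Therefore $Q'$ still has property $Z(i,j)$, and it determines the same vector $b$. Since $Au=u$ and $Av=Y_1u+Y_2u^\perp$,

$$Q'(v,v)=\|Y\|^2\,Q'(u,u). \tag{11}$$

*The two moves.* First use the upper signs and Lemma 4.1(i). By (11), in the new metric $b+e_j$ is at least twice as long as $b-e_j$. Next use the lower signs. Now $\|y\|\le1/2$, so Lemma 4.1(ii) is available. After this move $b+e_j$ and $b-e_j$ have equal lengths, which means that $e_j$ is orthogonal to $b$. As $e_j$ is also orthogonal to $U$, property $Z(i+1,j)$ holds.

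*The errors.* Starting from $Q_0:=Q$, and using an exponent $m_0$ in (8) each time, we obtain metrics $Q_k$ and admissible maps $\psi_k$, for $1\le k\le n(n-1)$. The last metric is diagonal; call it $\widehat Q$. There is $p$, independent of $m_0$, such that every $Q_k$ has grade $p$ and $\|D\psi_k\|\le\kappa^p$. The errors $W_k:=(\psi_1\circ\dots\circ\psi_k)^*Q-Q_k$ satisfy

$$W_0=0,\qquad W_k=\psi_k^*W_{k-1}+(\psi_k^*Q_{k-1}-Q_k).$$

By (3), a bound $\|W_{k-1}\|\le\kappa^{-a}$ with $0\le a\le m_0$ implies $\|W_k\|\le\kappa^{2p+1-a/2}$. The number of moves is fixed, so a large $m_0$ makes the last error at most $\kappa^{-m}$. ■

**Proposition 5.1** *For every tame metric $Q$ there are an admissible $\psi$ and a number $N$ such that*

$$(\psi^*Q)(e_i,e_j)\le-\kappa^{-N}\qquad\text{for all distinct }i,j\in\{0,\dots,n\}.$$

*Proof.* Let $p$ be given by Lemma 5.1. For a large $q$, put

$$\delta:=(\kappa+2nq)^{-q},\qquad\psi_0(z):=z+\delta(z)(z_1+\dots+z_n)e_0 .$$

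Then $D\psi_0=I-\delta B$, where

$$B_{ij}=1+(z_1+\dots+z_n)\,\partial_j\log\delta .$$

Since $|\partial_j\log\delta|\le1/(2nr)$, all entries of $B$ lie in $[1/2,3/2]$. As $\delta\le\kappa^{-q}$, for large $q$ the map $\psi_0$ is admissible, satisfies (2), and has $\|D\psi_0\|\le2$.

Let $\widehat Q$ be any diagonal metric of grade $p$. By (3), the diagonal entries $d_i$ of $\widehat Q\circ\psi_0$ lie in $[\kappa^{-2p},\kappa^{2p}]$. For $i,j\ge1$ with $j\ne i$,

$$(\psi_0^*\widehat Q)(e_i,e_j)=-\delta(d_iB_{ij}+d_jB_{ji})+O(\delta^2\kappa^{2p}),$$

and for $i\ge1$,

$$(\psi_0^*\widehat Q)(e_i,e_0)=-d_i+O(\delta\kappa^{2p}).$$

The implied constants depend only on $n$. Fix $q$, in terms of $p$ and $n$ alone, so that all these numbers are at most $-\delta\kappa^{-2p}/2$.

Now choose $N$ and then $m$ with

$$4\kappa^{-m/2}\le\kappa^{-N}\le\delta\kappa^{-2p}/4 .$$

Lemma 5.1 gives $\psi_1$ and $\widehat Q$ with $\|\psi_1^*Q-\widehat Q\|\le\kappa^{-m}$. For $\psi:=\psi_1\circ\psi_0$, the matrix $\psi^*Q-\psi_0^*\widehat Q$ has norm at most $4\kappa^{-m/2}$. Increasing $m$ to absorb the factor $\|e_0\|=\sqrt n$, its value at each pair $(e_i,e_j)$, $i\ne j$, is at most $\kappa^{-N}$. The conclusion follows. ■

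## 6. Convex interpolation on Freudenthal meshes

**Definition 6.1** A family $(x_t)_{t\in\mathbb Z^n}$ is a *Freudenthal mesh* of an open convex set $\Omega$ if the extension of $t\mapsto x_t$ that is affine on each Freudenthal simplex is a homeomorphism of $\mathbb R^n$ onto $\Omega$. Its *cells* are the simplices $\operatorname{conv}\{x_t,\ t\in S\}$, for $S\in\mathcal K$.

A compact subset of $\Omega$ meets only finitely many cells. By a *contact set* of a convex function $f$ on $\Omega$ we mean a non-empty set $\{x\in\Omega\mid f(x)=L(x)\}$, where $L$ is an affine minorant of $f$.

**Theorem 6.1** *Let $\Omega\subset\mathbb R^n$ be non-empty, open and convex, let $g:\Omega\to\mathbb R$ be smooth with positive definite Hessian, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. There is a diffeomorphism $\varphi:\mathbb R^n\to\Omega$ such that, for every $h\in(0,1]$:*

*(i) the points $x_t:=\varphi(ht)$ form a Freudenthal mesh of $\Omega$;*

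*(ii) the function $g_h$ that is affine on each cell and agrees with $g$ at every $x_t$ is convex, and its contact sets are exactly the cells;*

*(iii) for all $x\in\Omega$, we have $0\le g_h(x)-g(x)\le h^2\varepsilon(x)$, and each cell containing $x$ has diameter at most $h\varepsilon(x)$.*

*Proof.* Take $\Phi$ from Proposition 3.1. Then

$$Q:=(rD\Phi)^\top(D^2g\circ\Phi)(rD\Phi)$$

is a tame metric. Take $\psi$ from Proposition 5.1, and put

$$\varphi:=\Phi\circ\psi,\qquad G:=D\varphi^\top(D^2g\circ\varphi)D\varphi=(r\circ\psi)^{-2}\psi^*Q .$$

For some $N$, each of

$$r\|D\varphi\|,\quad r^{-1}\|(D\varphi)^{-1}\|,\quad r^2\|D^2\varphi\|,\quad\|D^2g\circ\varphi\|,\quad\|D^3g\circ\varphi\|,\quad\frac1{\varepsilon\circ\varphi} \tag{12}$$

is at most $\kappa^N$, and

$$G(e_i,e_j)\le-\kappa^{-N}r^{-2},\qquad0\le i<j\le n. \tag{13}$$

We work with small $h$ and rescale $\varphi$ at the end.

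*Local estimates.* Fix $t\in\mathbb Z^n$. Evaluate $r$, $\kappa$ and $G$ at $ht$, and put $\eta:=h/r$. We write $\widetilde O(\eta^k)$ for a quantity bounded by $\kappa^{N'}\eta^k$, with $N'$ independent of $t$ and $h$. By (1), for small $h$ a quantity $\widetilde O(\eta)$ is below any prescribed negative power of $\kappa$, *simultaneously for all $t$*.

Let $J:=hD\varphi(ht)$, and define $X$ by

$$\varphi(ht+hy)=x_t+JX(y).$$

For $\|y\|\le4n$, the weights at $ht+hy$ are comparable to those at $ht$. So (12) gives, on this ball,

$$J=\widetilde O(\eta),\qquad DX=I+\widetilde O(\eta),\qquad X(y)=y+\widetilde O(\eta). \tag{14}$$

For small $h$ we have $\|DX-I\|\le1/2$. Since $X(0)=0$, the contraction principle shows that the image of this ball contains the ball of radius $2n$. The bounds on $g$ and $\varepsilon$ in (12) thus apply at $x_t+Jy$ for $\|y\|\le2n$. For these $y$, Taylor's formula gives

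$$\hat g(y):=g(x_t+Jy)-g(x_t)-\langle\nabla g(x_t),Jy\rangle=\tfrac12h^2G(y,y)+\widetilde O(\eta^3), \tag{15}$$

and $\hat g(y)=\widetilde O(\eta^2)$.

(i) Let $\varphi_h$ be the piecewise affine interpolant of $\varphi$ on the Freudenthal triangulation scaled by $h$. It takes values in $\Omega$, by convexity. On a Freudenthal simplex with vertex $0$, the affine interpolant $\bar X$ of $X$ takes values in the ball of radius $2n$, and $D\bar X=I+\widetilde O(\eta)$. There,

$$\varphi^{-1}(\varphi_h(ht+hy))=ht+hX^{-1}(\bar X(y)).$$

Hence $D(\varphi^{-1}\circ\varphi_h)=I+\widetilde O(\eta)$. For small $h$, the continuous map $\varphi^{-1}\circ\varphi_h-\mathrm{id}$ is $\frac12$-Lipschitz on each simplex, and therefore on $\mathbb R^n$. So $\varphi^{-1}\circ\varphi_h$ is a homeomorphism of $\mathbb R^n$, which proves (i).

(ii) Consider two adjacent Freudenthal simplices. Choose $t$ so that, after translation by $-t$, they share the vertices $0$ and $e_i+e_j$, and have the opposite vertices $e_i$ and $e_j$. Let $L$ be the affine function that agrees with $\hat g$ at $X(y)$ for each vertex $y$ of the first simplex.

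By (14) and (15), $\nabla L=\widetilde O(\eta^2)$. So $L(X(y))=L(y)+\widetilde O(\eta^3)$ at the vertices of both simplices. Using $L(e_j)=L(0)+L(e_i+e_j)-L(e_i)$, and then (15) and (13), we obtain

$$\hat g(X(e_j))-L(X(e_j))=-h^2G(e_i,e_j)+\widetilde O(\eta^3)\ge\eta^2\big(\kappa^{-N}-\widetilde O(\eta)\big)>0 \tag{16}$$

for small $h$, uniformly over all adjacent pairs.

For an $n$-cell $\Delta$, let $L_\Delta$ be the affine function equal to $g_h$ on $\Delta$. If $\Delta'$ is adjacent to $\Delta$, then (16) says that $L_{\Delta'}>L_\Delta$ on $\Delta'\setminus\Delta$. Thus $g_h=\max\{L_\Delta,L_{\Delta'}\}$ near each relative interior point of their common facet. It follows that $g_h$ is convex on every segment in $\Omega$ that avoids the cells of dimension at most $n-2$. Such segments are dense, so $g_h$ is convex.

The contact set of $L_\Delta$ is convex and contains $\Delta$. Any point outside $\Delta$ lies strictly beyond one of its facets. The segment to that point from the centre of this facet enters the adjacent cell, where $g_h>L_\Delta$. Hence the contact set is exactly $\Delta$.

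Let $C$ be the contact set of any affine minorant $L'$, and take an $n$-cell $\Delta$ containing a relative interior point of $C$. On $C$, the affine function $L'-L_\Delta$ is non-negative and vanishes at that point, so it vanishes identically. Thus $C\subset\Delta$, and $C$ is the face of $\Delta$ on which $L_\Delta-L'$ vanishes. Conversely, each cell is the intersection of the $n$-cells $\Delta$ containing it. It is therefore the contact set of the average of the corresponding $L_\Delta$.

(iii) Jensen's inequality gives $g_h\ge g$. By (14) and (15), a cell with vertex $x_t$ has diameter $\widetilde O(\eta)$, and on it $g_h-g=\widetilde O(\eta^2)$ and $1/\varepsilon=\widetilde O(1)$. In view of (1), the upper bounds in (iii) hold up to a constant factor, for all small $h$. Replacing $\varphi$ by $z\mapsto\varphi(h_1z)$, with $h_1$ small, gives all three assertions for every $h\in(0,1]$. ■

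**Remark 6.1** For $g(x)=\|x\|^2$, assertion (ii) says that the closed circumscribed ball of each $n$-cell contains no mesh point other than its vertices. So every non-empty open convex subset of $\mathbb R^n$ has a Delaunay triangulation isomorphic to the Freudenthal triangulation, with cell diameters below any prescribed positive continuous function.

## 7. Universal representations

We treat closed proper convex functions with open effective domain. This class contains the finite-valued convex functions. Each of its members tends to $+\infty$ at every boundary point of its domain.

**Lemma 7.1** *Let $f$ be a closed proper convex function with open domain. If $f$ is a maximum of finitely many affine functions on each compact subset of its domain, then it is quasipolyhedral.*

*Proof.* Let $P$ be a polytope meeting $\operatorname{epi}f$. The projection of the compact set $P\cap\operatorname{epi}f$ lies in a polytope $C\subset\operatorname{dom}f$. Hence $P\cap\operatorname{epi}f$ is cut out of $P\cap(C\times\mathbb R)$ by finitely many linear inequalities. ■

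**Theorem 7.1** *Let $F$ be a closed proper convex function on $\mathbb R^n$ whose domain $\Omega$ is open and whose epigraph contains no line. For every continuous $\varepsilon:\Omega\to(0,\infty)$ there are quasipolyhedral functions $f_1$ and $f_2$, with domain $\Omega$, such that $F<f_i<F+\varepsilon$ on $\Omega$ and:*

*(i) $\operatorname{epi}f_1$ is of type $\mathcal K$;*

*(ii) $\operatorname{epi}f_2$ is of type $\mathcal K^*$, and $f_2$ has a LOP representation*

$$\sigma=\{\langle a_t,x\rangle-x_{n+1}\le b_t,\ t\in\mathbb Z^n\}\qquad\text{with}\qquad\{T(x)\mid x\in\Omega\}=\mathcal K .$$

*For each $x\in\Omega$, the vectors $a_t$, $t\in T(x)$, are affinely independent.*

*Proof.* If a line meets $\Omega$ without being contained in it, then $F$ blows up at an endpoint of the intersection. If it is contained in $\Omega$, then $F$ is not affine on it, by hypothesis. So Theorem 2.1 provides a smooth $g$ with positive definite Hessian and

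$$F<g<F+\varepsilon/2 .$$

We extend functions on $\Omega$ by $+\infty$. Those that are convex and lie above $F$ are then closed.

(i) Apply Theorem 6.1 to $g$ and $\varepsilon/2$, with $h=1$, and let $f_1$ be the interpolant. It satisfies the required bounds, and it is quasipolyhedral by Lemma 7.1. Since $\Omega$ is open, $\operatorname{epi}f_1$ has no vertical supporting hyperplane. Its proper exposed faces are thus the graphs of $f_1$ over the cells. Any proper face is a face of one of these simplices, so there are no others.

(ii) The function $g$ is of Legendre type. By [14, Theorems 26.1 and 26.5], $\nabla g$ is a bijection from $\Omega$ onto the open convex set $\Omega^*:=\operatorname{int}\operatorname{dom}g^*$, with inverse $\nabla g^*$. Hence the conjugate $g^*$ is smooth on $\Omega^*$, with positive definite Hessian. For $u\in\Omega^*$, define

$$d(u):=\tfrac12\min\{1,\operatorname{dist}(u,\mathbb R^n\setminus\Omega^*)\},$$

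$$\mu(u):=\min_{\|v-u\|=d(u)}\{g^*(v)-g^*(u)-\langle\nabla g^*(u),v-u\rangle\},$$

$$\varepsilon'(u):=\tfrac12\min\{\mu(u),\ (g-F)(\nabla g^*(u))\}.$$

These functions are positive and continuous. Apply Theorem 6.1 to $\Omega^*$, $g^*$ and $\varepsilon'$, with $h=1$. Call the mesh $(a_t)$ and the interpolant $\tilde f$. Put $b_t:=g^*(a_t)$ and

$$f_2(x):=\sup_{t\in\mathbb Z^n}\{\langle a_t,x\rangle-b_t\}=\sup_{v\in\Omega^*}\{\langle v,x\rangle-\tilde f(v)\},\qquad x\in\mathbb R^n. \tag{17}$$

Then $f_2\le g$, and $\sigma$ is a representation of $f_2$.

Let $x\in\Omega$ and $u:=\nabla g(x)$. Taking $v=u$ in (17) gives

$$f_2(x)\ge g(x)-\varepsilon'(u)>F(x). \tag{18}$$

If $f_2$ were finite at a point outside $\Omega$, it would be bounded above on a segment from $\Omega$ to that point. This contradicts (18), so $\operatorname{dom}f_2=\Omega$.

For $v\in\Omega^*$ with $\|v-u\|\ge d(u)$, convexity gives

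$$\langle v,x\rangle-\tilde f(v)\le\langle v,x\rangle-g^*(v)\le g(x)-\mu(u).$$

Comparing with (18), the second supremum in (17) is attained, and only within distance $d(u)$ of $u$. The maximizers form a contact set of $\tilde f$, that is, a cell. Hence $T(x)\in\mathcal K$, and the corresponding $a_t$ are affinely independent.

Conversely, the cell of any $S\in\mathcal K$ is the contact set of an affine minorant of $\tilde f$, with some gradient $x$. Then $f_2(x)$ is finite, so $x\in\Omega$ and $T(x)=S$.

When $x$ ranges over a compact set $C\subset\Omega$, the maximizers stay in a compact subset of $\Omega^*$. So $\bigcup_{x\in C}T(x)$ is finite, and Lemma 7.1 shows that $f_2$ is quasipolyhedral. For the same reason, near $(x,f_2(x))$ the epigraph is defined by the finitely many inequalities indexed by $T(x)$. Therefore $\sigma$ is LOP, and the smallest face containing this point is

$$\{(x',f_2(x'))\mid x'\in\Omega,\ T(x')\supset T(x)\}.$$

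Every non-empty proper face arises in this way. We thus obtain an inclusion-reversing bijection between these faces and $\mathcal K$. ■

**Corollary 7.1** *For a non-empty closed convex set $C\subset\mathbb R^{n+1}$, the following are equivalent:*

*(i) $C$ is unbounded and contains no line;*

*(ii) for every $\varepsilon>0$ there is a quasipolyhedral set $P$ of type $\mathcal K$ with $C\subset P\subset C+\varepsilon\mathbb B$;*

*(iii) the same holds with $\mathcal K^*$ in place of $\mathcal K$.*

*Proof.* A set of either type has infinitely many faces, so it is unbounded. It also has a chain of $n+1$ non-empty proper faces, so it has an extreme point and contains no line. Hence each of (ii) and (iii) implies (i).

Assume (i). After a rotation, $(0_n,1)$ is a recession direction of $C$. Then $C+\frac\varepsilon3\operatorname{cl}\mathbb B$ contains no line and is the epigraph of a closed proper convex function $F_0$. Let $\Omega:=\operatorname{int}\operatorname{dom}F_0$, and define

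$$F(x):=F_0(x)+\max\left\{0,\ \log\frac{\varepsilon}{3\operatorname{dist}(x,\mathbb R^n\setminus\Omega)}\right\},\qquad x\in\Omega,$$

with $F=+\infty$ elsewhere. The second term is omitted if $\Omega=\mathbb R^n$.

That term is convex, since the distance is concave on $\Omega$. It vanishes on the projection of $C$ and blows up at the boundary of $\Omega$. Thus $F$ is closed, has open domain, and satisfies $C\subset\operatorname{epi}F\subset\operatorname{epi}F_0$. Apply Theorem 7.1 to $F-\varepsilon/3$, with tolerance $\varepsilon/3$, and take $P:=\operatorname{epi}f_i$. ■

**Remark 7.1** If $\varepsilon$ is bounded in Theorem 7.1, then $\operatorname{dom}f_i^*=\operatorname{dom}F^*$. In particular, each of the two lattices is realized both by co-finite functions and by Lipschitz functions. So co-finiteness, the hypothesis of [7, Proposition 5.2], cannot be recognized from the face lattice.

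Not every lattice of a co-finite quasipolyhedral function is universal, as we now show. A related obstruction for planar triangulations appears in [6, Theorem 1.3].

**Example 7.1** Let $n\ge2$, and let $\Delta$ be an $n$-simplex with the origin in its interior. Let $f$ be the composition of the gauge of $\Delta$ with the function

$$s\mapsto\sup\{(2k+1)s-k^2-k,\ k\in\mathbb Z\}$$

of [7, Example 5.1]. Then $f$ is finite-valued, co-finite and quasipolyhedral. The projected faces of its epigraph subdivide $\mathbb R^n$. For each integer $k\ge1$, the boundary of $k\Delta$ is a subcomplex whose $n+1$ vertices are pairwise adjacent.

Suppose that a finite-valued quasipolyhedral $f'$ has the same face lattice, and that $|f'(x)-\|x\|^2|\le c$ for all $x$. Comparing values at the midpoint and the endpoints of a segment shows that all cells of $f'$ have diameter at most $\sqrt{8c}$.

Let $C_k$ be the union of the cells of $f'$ that correspond to cells inside $k\Delta$. This set is compact, and its boundary lies in the convex hull of $n+1$ pairwise adjacent vertices. Hence its diameter is at most $\sqrt{8c}$. But the sets $C_k$ increase to $\mathbb R^n$, a contradiction.
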